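# Edge Sampling Without Weights: Sharp Trade-offs for the Random-Walk Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Many graph samplers delete edges and then run the simple random walk on what remains. Unlike spectral sparsifiers, they cannot compensate by reweighting. This raises a basic question: *how much of the random-walk spectrum can edge deletion alone preserve?* We determine the trade-off for connected graphs with $n$ nodes and average degree $d$.

For every $b\in(0,1]$, there is an unweighted spanning subgraph with $O(nd^{\,b})$ edges in which **no normalized Laplacian eigenvalue drops by more than a factor $O(b^{-2})$**. In particular, $O(n)$ edges suffice for a loss of $O(\log^2 d)$, whereas comparison of Laplacians gives only $O(d)$. The factor $b^{-2}$ is optimal, including its leading constant for small eigenvalues. The proof combines a sandpile process on edges with Hardy's inequality along random-walk paths.

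For one prescribed eigenvalue we find the **exact exponent**: if it may rise from $\operatorname{sech}\theta$ to $\operatorname{sech}\theta'$, the worst-case number of edges is $nd^{\,\theta'/\theta+o(1)}$. Finally, preserving **every eigenvalue to additive error $\varepsilon$** takes $nd^{\,1-\Theta(\varepsilon)}$ edges, although $O(n/\varepsilon^2)$ suffice with weights.

## 1 Introduction

With edge weights, spectral sparsification is well understood. Every graph has a reweighted subgraph with $O(n/\varepsilon^2)$ edges that preserves each normalized Laplacian eigenvalue to a factor $1\pm\varepsilon$ (Batson et al., 2012). Samplers in graph mining and graph learning often work under a stricter rule. An edge is either kept or deleted, and transition probabilities are recomputed from the new degrees.

Cai and Zafarani (2026) work in this setting. They compute how each deletion changes the spectral moments of the transition matrix, and they choose deletions that keep those moments stable. In their experiments, this preserves the eigenvalues better than uniform deletion. Their work leaves open what any such sampler can guarantee.

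Irregular degrees are the source of the difficulty. Low-degree nodes must keep their edges, while dense regions must lose most of theirs. This changes the stationary distribution and weakens the drift that carried the walk out of sparse regions. The resulting slow modes may be too few to affect any low-order moment noticeably, yet they govern long-time diffusion.

**Present work.** We show that this slowdown is unavoidable and determine its size. Write $\lambda_i$ for the $i$-th largest random-walk eigenvalue and $\mu_i=1-\lambda_i$. Our contributions are as follows:

- We construct a **sampler that controls all eigenvalues at once** (Theorem 5). It keeps $O(nd^{\,b}/\varepsilon^2)$ edges, has spectral root mean squared error at most $\varepsilon$, and satisfies
$$\mu_i(H)\ge(1-\varepsilon)\,\frac{b^2\mu_i(G)}{\bigl(1+2\sqrt{\mu_i(G)}\bigr)^2}\qquad\text{for all } i.$$
- We find the **exact edge exponent for one eigenvalue** (Theorem 8), and show that **uniform additive error $\varepsilon$** is achievable with $3nd^{\,1-\varepsilon/12}$ edges (Theorem 9).
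- We prove **matching lower bounds** with a single construction (Theorem 10). It shows that the factor $b^2$ and the one-eigenvalue exponent are optimal, and that additive error $\varepsilon$ can require $\Omega(nd^{\,1-2\varepsilon})$ edges.

## 2 Preliminaries

**Graphs and Weightings.** Throughout, $G=(V,E)$ is simple and connected, with $n\ge2$ nodes, $m$ edges, degrees $d_v$, and average degree $d=2m/n$. A *subgraph* has node set $V$ and unit edge weights. A *weighting* is a vector $c\in[0,1]^E$ whose support connects $V$. We think of $c_e$ as the probability of keeping $e$, so $G$ itself is $c\equiv1$. Write $|c|=\sum_e c_e$. Let $d_c(v)$, $A_c$, $D_c$ and $L_c=D_c-A_c$ be the weighted degrees, adjacency matrix, degree matrix and Laplacian. Logarithms are natural.

**Random-Walk Spectrum.** The transition matrix $A_cD_c^{-1}$ is similar to $N_c=D_c^{-1/2}A_cD_c^{-1/2}$. Its eigenvalues are $\lambda_1(c)\ge\dots\ge\lambda_n(c)$, and $\mu_i(c)=1-\lambda_i(c)\in[0,2]$. The $j$-th spectral moment is $\frac1n\sum_i\lambda_i^j$. As in Cai and Zafarani (2026), an isolated node of a subgraph gets a zero row and column. Define
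$$\mathcal E_c(f)=\sum_{uv\in E}c_{uv}\bigl(f(u)-f(v)\bigr)^2,\qquad \|f\|_c^2=\sum_{uv\in E}c_{uv}\bigl(f(u)^2+f(v)^2\bigr).$$
By the Courant–Fischer theorem,
$$\mu_i(c)=\max_{\dim U=n-i+1}\ \min_{0\ne f\in U}\ \frac{\mathcal E_c(f)}{\|f\|_c^2}.\tag{1}$$

**Matrix Discrepancy.** We use Theorem 1.4 of Kyng et al. (2020), which strengthens the Kadison–Singer theorem of Marcus et al. (2015). Let $\xi_e$ be independent real random variables with finite support, let $y_e$ be vectors, and put $\sigma^2=\|\sum_e\operatorname{Var}(\xi_e)(y_ey_e^\top)^2\|$. Then some outcome satisfies
$$\Bigl\|\sum_e(\xi_e-\mathbb E\xi_e)\,y_ey_e^\top\Bigr\|\le4\sigma.\tag{2}$$

## 3 Sandpile-Guided Edge Sampling

The sampler starts from a linear-size *backbone*, above which every weighting can be rounded to a subgraph (Section 3.1). It then adds weight in the order in which random walks from the backbone fill the graph (Section 3.2). Section 3.3 compares the two spectra.

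### 3.1 Backbone and Rounding

Let $R_c(e)$ be the effective resistance between the endpoints of $e$ under conductances $c$. The next two lemmas are proved in Appendix A.

**Lemma 1 (Backbone).** *For every $k\ge1$ there is a weighting $a$ with $|a|\le kn$ such that $R_a(e)\le1/k$ whenever $a_e<1$.*

**Lemma 2 (Rounding).** *Let $k\ge576$ and $\eta=12/\sqrt k$. Let $c$ be a weighting in which both endpoints of every edge with $c_e<1$ have weighted degree at least $k$. There is a subgraph $H$ such that:*

*(a) $H$ contains every edge with $c_e=1$, and $|d_H(v)-d_c(v)|\le\eta\, d_c(v)$ for all $v$;*

*(b) $\|N_H-N_c\|\le4\eta$.*

*If $c\ge a$ for a backbone $a$ with parameter $k$, then the hypothesis holds, and we can also require:*

*(c) $H$ is connected and $\mu_i(H)\ge(1-2\eta)\mu_i(c)$ for all $i$.*

### 3.2 Filling Edges from the Backbone

Fix a backbone $a$ and put $X=m/|a|\ge1$. Regard each edge as a container of capacity one. Nodes pour sand into incident edges at total rate $|a|$ during the time interval $[0,X)$.

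Let $\Omega_x$ be the set of nodes all of whose edges are full at time $x$. These sets increase with $x$, and $\Omega_x\ne V$ for $x<X$. Take one simple random walk on $G$, started at $v$ with probability $d_a(v)/(2|a|)$. Let $Z_x$ be its first node outside $\Omega_x$, which may be the starting node. The pouring rule is:

- For $x<1$, each endpoint of each edge $e$ pours into $e$ at rate $a_e/2$.
- For $1\le x<X$, each $v\notin\Omega_x$ pours at rate $|a|\Pr[Z_x=v]$ into its first incident edge that is not full, in some fixed order.

The filling is deterministic. After time $1$, the rates change only when an edge becomes full, so there are finitely many phases. All edges are full at time $X$. Since $\Omega_x=\varnothing$ for $x<1$, *node $v$ pours at total rate $|a|\Pr[Z_x=v]$ at every time $x<X$.*

Fix $b\in(0,1]$ and discount the sand poured at time $x$ by $w(x)=bx^{b-1}$:
$$c_e=\int_0^X w(x)\cdot(\text{rate into } e \text{ at time } x)\,dx.$$
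Because $\int_0^1w=1$ and $w\le1$ on $[1,X]$,
$$a\le c\le1,\qquad |c|=|a|X^b=|a|^{1-b}m^b\le k\,nd^{\,b}.\tag{3}$$
Since $w$ is nonincreasing, an edge that is full at time $x$ has $c_e\ge w(x)$.

### 3.3 Comparing All Eigenvalues

We construct one invertible map that does not decrease energy and increases mass by a controlled amount.

**Harmonic extension: the phases give an orthogonal decomposition.** Let $0=x_0<x_1<\dots<x_r=X$ be the phase boundaries, and abbreviate $\Omega^j=\Omega_{x_j}$. For $j<r$, let $(\Pi_jf)(v)$ be the expected value of $f$ at the first node outside $\Omega^j$ of a walk from $v$. Thus $\Pi_jf$ agrees with $f$ outside $\Omega^j$ and is harmonic on $\Omega^j$. We have $\Pi_0=I$, and we set $\Pi_r=0$.

The sets are nested, so $\Pi_i\Pi_j=\Pi_j\Pi_i=\Pi_j$ for $i\le j$. Hence the maps $\Delta_j=\Pi_{j-1}-\Pi_j$, for $1\le j\le r$, are complementary projections. For $i<j$, the function $\Delta_if$ is supported on $\Omega^i$, where $\Delta_jg$ is harmonic. The ranges of the $\Delta_j$ are therefore orthogonal for the bilinear form associated with $\mathcal E_G$.

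Put $s(x)=w(x)^{-1/2}$ and define the invertible map
$$T=\sum_{j=1}^r s(x_j)\,\Delta_j.$$

**Lemma 3 (Energy).** *For every $f$, $\ \mathcal E_c(Tf)\ge\mathcal E_G(f)$.*

*Proof.* Write $g=Tf$ and $w_j=w(x_j)$, with $w_{r+1}=0$. Let $F_j$ be the set of edges meeting $\Omega^j$, so $F_r=E$. The edges of $F_j$ are full at time $x_j$. Consequently,
$$c\ge\sum_{j=1}^r(w_j-w_{j+1})\mathbf 1_{F_j}.$$
The function $h=g-\Pi_jg=\sum_{i\le j}\Delta_ig$ changes only across edges of $F_j$. Orthogonality and Cauchy–Schwarz give
$$\mathcal E_G(h)=\mathcal E_G(h,g)\le\mathcal E_G(h)^{1/2}\,\mathcal E_{F_j}(g)^{1/2},$$
where $\mathcal E_{F_j}$ sums over $F_j$ only. Thus $\mathcal E_{F_j}(g)\ge\sum_{i\le j}\mathcal E_G(\Delta_ig)$. Since $\Delta_ig=w_i^{-1/2}\Delta_if$,
$$\mathcal E_c(g)\ge\sum_j(w_j-w_{j+1})\sum_{i\le j}\mathcal E_G(\Delta_ig)=\sum_iw_i\,\mathcal E_G(\Delta_ig)=\mathcal E_G(f).\qquad\square$$

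**Hardy's inequality: the mass bound is one-dimensional.** Assign each portion of sand to the node that poured it. This gives two seminorms,
$$M_G(f)^2=2|a|\int_0^X\mathbb E f(Z_x)^2\,dx,\qquad M_c(f)^2=2|a|\int_0^Xw(x)\,\mathbb E f(Z_x)^2\,dx.$$
Consider a portion poured by $v$ into $uv$. In proportion to its discounted amount, it contributes the squared length of $(f(v),f(v))$ to $M_c(f)^2$, and the squared length of $(f(v),f(u))$ to $\|f\|_c^2$. The same holds for $G$ without the discount. The triangle inequality therefore gives
$$\bigl|M_c(f)-\|f\|_c\bigr|\le\mathcal E_c(f)^{1/2},\qquad \bigl|M_G(f)-\|f\|_G\bigr|\le\mathcal E_G(f)^{1/2}.\tag{4}$$

**Lemma 4 (Mass).** *For every $f$, $\ M_c(Tf)\le M_G(f)/b$.*

*Proof.* Write $\Pi(x)=\Pi_j$ for $x\in[x_j,x_{j+1})$. For $0<x<X$, summation by parts gives
$$\Pi(x)Tf=s(x)\,\Pi(x)f+\int_x^Xs'(t)\,\Pi(t)f\,dt.\tag{5}$$
Evaluate (5) at $Z_x$. This node lies outside $\Omega_x$, so $\Pi(x)$ does not change values there. For $t\ge x$, the strong Markov property gives $(\Pi(t)f)(Z_x)=\mathbb E[f(Z_t)\mid Z_x]$.

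Let $F(x)=f(Z_x)$ for $x<X$, and $F(x)=0$ otherwise. With $\alpha=(1-b)/2$ we have $s(x)=x^\alpha/\sqrt b$. Dividing (5) by $s(x)$ and substituting $t=ux$ yields
$$\sqrt{w(x)}\,(Tf)(Z_x)=\mathbb E\bigl[(KF)(x)\mid Z_x\bigr],\qquad (KF)(x)=F(x)+\alpha\int_1^\infty u^{\alpha-1}F(ux)\,du.$$
For each path of the walk, Minkowski's inequality in $L^2(0,\infty)$ gives Hardy's bound
$$\|KF\|_2\le\Bigl(1+\alpha\int_1^\infty u^{\alpha-3/2}\,du\Bigr)\|F\|_2=\frac1b\,\|F\|_2.$$
By Jensen's inequality, $M_c(Tf)^2\le2|a|\,\mathbb E\|KF\|_2^2\le b^{-2}M_G(f)^2$. $\square$

**Theorem 5 (All eigenvalues).** *For every $b\in(0,1]$ and $\varepsilon\in(0,1)$, $G$ has a connected subgraph $H$ with $O(nd^{\,b}/\varepsilon^2)$ edges such that*
$$\boxed{\ \mu_i(H)\ \ge\ (1-\varepsilon)\,\frac{b^2\,\mu_i(G)}{\bigl(1+2\sqrt{\mu_i(G)}\bigr)^2}\quad\text{for all } i\ }$$
*and $\frac1n\sum_i(\lambda_i(H)-\lambda_i(G))^2\le\varepsilon^2$. The implied constant is absolute.*

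*Proof.* Take $k=576/\varepsilon^2$, so that $\eta=\varepsilon/2$. Construct $c$ as above and round it by Lemma 2. By (3), $H$ has at most $\frac32knd^{\,b}$ edges.

The boxed bound is trivial for $i=1$. Fix $i\ge2$ and let $\mu=\mu_i(G)$. By (1), there is a space $U$ of dimension $n-i+1$ on which $\|f\|_G\le\mu^{-1/2}\mathcal E_G(f)^{1/2}$. For $f\in U$, apply (4) and Lemma 4, and then Lemma 3:
$$\|Tf\|_c\le\mathcal E_c(Tf)^{1/2}+\frac{\|f\|_G+\mathcal E_G(f)^{1/2}}b\le\frac{\mu^{-1/2}+2}{b}\,\mathcal E_c(Tf)^{1/2}.$$
Using the space $TU$ in (1) gives $\mu_i(c)\ge b^2\mu/(1+2\sqrt\mu)^2$. Lemma 2(c) proves the boxed bound.

The mean squared error follows from a Frobenius estimate as in Jin et al. (2024). Let $W$ be the set of nodes that lose an edge. By Lemma 2, these nodes have degree at least $k/2$ in both graphs. The matrices $N_G$ and $N_H$ agree outside the rows and columns of $W$. In either graph, using its own degrees, the squared entries in those rows and columns sum to at most
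$$2\sum_{u}\ \sum_{v\in W,\ v\sim u}\frac1{d_ud_v}\le\frac{4n}k.$$
All entries are nonnegative, so $\|N_G-N_H\|_F^2\le8n/k\le\varepsilon^2n$. The Hoffman–Wielandt inequality finishes the proof. $\square$

**Corollary 6 (Any edge budget).** *For $2\le d'\le d$, $G$ has a connected subgraph $H$ with $O(nd')$ edges such that*
$$\mu_i(H)\ge\frac1{30}\Bigl(\frac{\log d'}{\log d}\Bigr)^2\mu_i(G)\qquad\text{for all } i.$$

*Proof.* Take $\varepsilon=1/2$ and $b=\log d'/\log d$, and use $(1+2\sqrt2)^2<15$. $\square$

**Moments and diffusion.** In Theorem 5, the $j$-th moment changes by at most $j\varepsilon$. The eigenvalue comparison also controls long times, where that bound says nothing. For $\varepsilon\le1/2$, the heat trace $h(t)=\sum_ie^{-t\mu_i}$ satisfies $h_H(30t/b^2)\le h_G(t)$ for every $t\ge0$.

The multiplicative guarantee must be one-sided. Two cliques joined by a path, with $n/3$ nodes in each part, have $\mu_2=O(n^{-3})$. Every connected graph with $O(n)$ edges has $\mu_2=\Omega(n^{-2})$, by the bound $\mu_2\ge1/(2m\cdot\operatorname{diam})$ (Chung, 1997).

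## 4 Edge-Wise Changes Give the Exact Exponent

For eigenvalues away from $1$, the quadratic law of Theorem 5 is replaced by a hyperbolic one. To obtain it, we score each edge by its spectral effect, as Cai and Zafarani (2026) do for moments.

Call $f:V\to\mathbb R^p$ a *normalized $\lambda$-eigenmap* of $c$ if each coordinate satisfies $A_cf=\lambda D_cf$ and $\sum_{uv}c_{uv}(|f(u)|^2+|f(v)|^2)=|c|$. Define
$$\nu_{uv}(f)=\lambda\bigl(|f(u)|^2+|f(v)|^2\bigr)-2\langle f(u),f(v)\rangle.$$
If $\lambda$ is simple, lowering $c_e$ by $t|c|$ raises $\lambda$ by $t\nu_e(f)+o(t)$. The next lemma finds a low-scoring edge outside any light set of protected edges. Its proof is in Appendix B.

**Lemma 7 (Cheap edge).** *Fix a compact interval $I\subset(0,\infty)$. Let $\lambda=\operatorname{sech}\vartheta$ with $\vartheta\in I$, and put $\gamma=\lambda\vartheta\tanh\vartheta$. Let $f$ be a normalized $\lambda$-eigenmap of $c$. If $S\subseteq E$ satisfies $\sum_{e\in S}c_e\le e^{-\ell}|c|$, then*
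$$\min_{e\notin S}\nu_e(f)\le\frac{\gamma+o(1)}{\ell}\qquad(\ell\to\infty),$$
*where the rate of convergence depends only on $I$.*

**Theorem 8 (One eigenvalue).** *Let $0<\theta'<\theta$ and $\theta'/\theta<b<1$. There is $C=C(\theta,\theta',b)$ with the following property. If $\lambda_i(G)\le\operatorname{sech}\theta$ for some $i$, then $G$ has a connected subgraph $H$ with*
$$\boxed{\ \lambda_i(H)\le\operatorname{sech}\theta',\qquad|E(H)|\le C\,nd^{\,b}.\ }$$

*Proof.* Choose $q>1$ such that $\theta''=\theta b^q>\theta'$. Choose $k\ge576$ so large that
$$(1-2\eta)(1-\operatorname{sech}\theta'')\ge1-\operatorname{sech}\theta',$$
and let $a$ be the backbone. We may assume that $d$ is large, since otherwise $H=G$ works. Put
$$\ell(c)=\log\frac{|c|}{kn},\qquad\Lambda=\log\frac m{kn},\qquad\varphi(\ell)=\operatorname{sech}\bigl(\theta(\ell/\Lambda)^q\bigr).$$
Consider the weightings satisfying
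$$a\le c\le1,\qquad\ell(c)\ge b\Lambda,\qquad\lambda_i(c)\le\varphi(\ell(c)).$$
They form a compact set containing $c\equiv1$. Choose a member with $|c|$ minimal, and write $\ell=\ell(c)$. We claim that $\ell=b\Lambda$.

Suppose that $\ell>b\Lambda$. Then $c\ne a$, so minimality forces $\lambda:=\lambda_i(c)=\varphi(\ell)$. Thus $\lambda=\operatorname{sech}\vartheta$ with $\vartheta\in[\theta'',\theta]$, and $-\varphi'(\ell)=q\gamma/\ell$. The set $S=\{e:c_e=a_e\}$ has weight at most $kn=e^{-\ell}|c|$.

Give the $\lambda$-eigenspace $U$ the squared norm $\|f\|_c^2/|c|$. Each $\nu_e$ is a quadratic form on $U$. Every positive semidefinite operator of trace one on $U$ has the form $\sum_jf_j\otimes f_j$, where $(f_j)_j$ is a normalized eigenmap. For large $d$, Lemma 7 and the minimax theorem therefore give a probability vector $\psi$ on $E\setminus S$ such that
$$\max_{f\in U,\ \|f\|_c^2=|c|}\ \sum_e\psi_e\nu_e(f)<\frac{q\gamma}\ell.$$

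Set $c(t)=c-t|c|\psi$, so that $\ell(c(t))=\ell+\log(1-t)$. By first-order perturbation theory for symmetric matrices (Kato, 1995), the eigenvalues branching from $\lambda$ have as their derivatives the eigenvalues of the form $\sum_e\psi_e\nu_e$ on $U$. Hence $\lambda_i(c(t))<\varphi(\ell(c(t)))$ for small $t>0$. The other constraints also persist for small $t$, which contradicts minimality.

Thus $|c|=kn\,(d/2k)^b$ and $\lambda_i(c)\le\operatorname{sech}\theta''$. Lemma 2 gives $H$. $\square$

## 5 Slowly Varying Sampling Preserves Every Eigenvalue

To preserve the whole matrix $N_G$, we let the sampling rate change only slightly, in mean square, from a node to its neighbors.

**Theorem 9 (Uniform additive error).** *For every $\varepsilon\in(0,1)$, $G$ has a subgraph $H$ with*
$$\boxed{\ \|N_H-N_G\|\le\varepsilon,\qquad|E(H)|\le3\,nd^{\,1-\varepsilon/12}.\ }$$
*In particular, $|\lambda_i(H)-\lambda_i(G)|\le\varepsilon$ for all $i$.*

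*Proof.* Put $\delta=\varepsilon/6$, $q=2/\delta$ and $k=(48/\delta)^2$, so that $4\eta=\delta$. Choose $g\in[0,1]^V$ to minimize $\sum_vg_v$ subject to
$$g_v^2\ge\min\{1,k/d_v\},\qquad\sum_{u\sim v}(g_u-g_v)_+^2\le\delta^2d_vg_v^2\qquad(v\in V).\tag{6}$$
The feasible set is compact and contains $g\equiv1$. Set $c_{uv}=\max\{g_u,g_v\}^2$.

*Size.* At each $v$, one of the two constraints is tight. Otherwise we could lower $g_v$, which only helps the constraints at other nodes. If the first is tight, then $d_vg_v^{2q}\le k$. If the second is tight, the bound $(1-t)t^{q-1}\le1/q$ on $[0,1]$ gives
$$\delta^2d_vg_v^{2q}=\sum_{u\sim v}(g_u-g_v)_+^2\,g_v^{2q-2}\le q^{-2}\sum_{u\sim v}g_u^{2q}.$$
Summing over $v$ yields $\sum_vd_vg_v^{2q}\le kn+\frac14\sum_vd_vg_v^{2q}$. By Hölder's inequality,
$$|c|\le\sum_vd_vg_v^2\le(nd)^{1-1/q}(4kn/3)^{1/q}=(4k/3)^{\delta/2}\,nd^{\,1-\delta/2}.$$
For $\delta\le1/6$, we have $(1+\eta)(4k/3)^{\delta/2}<3$.

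*Error.* Define $B_{vu}=(g_u-g_v)_+/(g_v\sqrt{d_ud_v})$ for $u\sim v$, and $B_{vu}=0$ otherwise. By Cauchy–Schwarz and (6), every vector $x$ satisfies $(Bx)_v^2\le\delta^2\sum_{u\sim v}x_u^2/d_u$. Hence $\|B\|\le\delta$.

Since $d_c(v)=\sum_{u\sim v}(g_v+(g_u-g_v)_+)^2$, condition (6) also shows that the diagonal matrix $\Gamma$ with $\Gamma_{vv}=\sqrt{d_c(v)/(d_vg_v^2)}$ has entries in $[1,1+\delta]$. Comparing entries gives
$$\Gamma N_c\Gamma=N_G+B+B^\top.$$
Therefore $\|N_c-N_G\|\le\delta(2+\delta)+2\delta\le5\delta$.

*Rounding.* If $c_{uv}<1$, then $g_u,g_v<1$, so (6) gives $d_c(u),d_c(v)\ge k$. Lemma 2 yields $H$ with at most $(1+\eta)|c|$ edges and $\|N_H-N_G\|\le6\delta=\varepsilon$. $\square$

## 6 The Trade-offs Are Tight

The hard graphs have degrees that grow geometrically toward a dense center. A subgraph can keep a spectral gap only by keeping a corresponding amount of this growth.

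**Theorem 10 (Lower bounds).** *For every $\theta>0$ there are $\kappa>0$ and an infinite sequence of connected graphs $G$ with $d=\Theta_\theta(n/\log^2n)$, $\lambda_2(G)\le\operatorname{sech}\theta$ and $\lambda_2(G)\to\operatorname{sech}\theta$, such that:*

*(a) For $0<\theta'\le\theta$, every subgraph $H$ without isolated nodes and with $\lambda_2(H)\le\operatorname{sech}\theta'$ has at least $\kappa\,nd^{\,\theta'/\theta}$ edges.*

*(b) For $\theta=\log3$ and $0<\varepsilon\le1/5$, every subgraph $H$ with $\max_i|\lambda_i(H)-\lambda_i(G)|\le\varepsilon$ has at least $\kappa\,nd^{\,1-2\varepsilon}$ edges. Here isolated nodes are allowed.*

*Proof.* *Construction.* Let $B=e^{2\theta}$ and $h=\lceil B\rceil$, and let $t$ be a large integer. Put $r_1=2th$, $r_j=\lceil Br_{j-1}\rceil$ and $Q=r_t$. An *arm* has layers $V_0,V_1$ of size $2tQ$ and layers $V_2,\dots,V_t$ of size $Q$, joined as follows:

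- $V_0$ and $V_1$ by a perfect matching;
- $V_1$ and $V_2$ by a biregular graph with degree $h$ in $V_1$ and degree $r_1$ in $V_2$;
- $V_j$ and $V_{j+1}$ by an $r_j$-regular bipartite graph, for $2\le j<t$.

Form $G$ from two arms by joining their last layers completely. It is connected and bipartite. We have $Q=\Theta_\theta(tB^t)$, $n=2(5t-1)Q$ and $m=\Theta_\theta(Q^2)$. Thus $d=\Theta_\theta(e^{2\theta t})=\Theta_\theta(n/\log^2n)$.

*The gap of $G$.* Write $A_G=A_0+A'$, where $A_0$ is the adjacency matrix of the central complete bipartite graph. Since $A_0$ has only one positive eigenvalue, $\lambda_2(G)$ is at most the spectral radius of $D_G^{-1}A'$.

At each node, at most a fraction $1/(1+B)$ of the edges lead away from the center. The positive function $f$ equal to $e^{-\theta j}$ on both copies of $V_j$ therefore satisfies
$$D_G^{-1}A'f\le\frac{e^\theta+Be^{-\theta}}{1+B}\,f=(\operatorname{sech}\theta)\,f.$$
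Hence $\lambda_2(G)\le\operatorname{sech}\theta$.

*Counting the edges of $H$.* Suppose that $\lambda_2(H)\le\rho=\operatorname{sech}\theta'$ for some $\theta'>0$. Let $S$ and $S'$ be the sets of non-isolated nodes of $H$ in the two copies of $V_0\cup V_1$. Assume for now that
$$|S|,|S'|\ge2tQ\ge n/5.\tag{7}$$
After its isolated nodes are discarded, $H$ is connected and bipartite. Its eigenvalues other than $\pm1$ lie in $[-\rho,\rho]$.

We use the Chebyshev method of Chung et al. (1994). Let $p(x)=\frac{1+x}2\,\mathsf T_{2t-3}(x/\rho)$, where $\mathsf T_j$ is the $j$-th Chebyshev polynomial. Then $p(1)=\cosh((2t-3)\theta')$, and $|p|\le1$ at every other eigenvalue. The distance from $S$ to $S'$ is at least $2t-1>\deg p$. Writing $\operatorname{vol}$ for degree sums in $H$, we obtain
$$0=\bigl\langle D_H^{1/2}\mathbf 1_S,\ p(N_H)D_H^{1/2}\mathbf 1_{S'}\bigr\rangle\ge p(1)\frac{\operatorname{vol}S\,\operatorname{vol}S'}{2|E(H)|}-\sqrt{\operatorname{vol}S\,\operatorname{vol}S'}.$$
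Together with (7), this gives
$$|E(H)|\ge\frac n{20}\,e^{(2t-3)\theta'}.\tag{8}$$
For $\theta'\le\theta$, the right side is at least $\kappa nd^{\,\theta'/\theta}$, with $\kappa$ depending only on $\theta$. Condition (7) holds when $H$ has no isolated nodes, which proves (a). Applying (8) to $H=G$ also shows that $\lambda_2(G)\to\operatorname{sech}\theta$.

*Additive error.* Now $h=9$. The principal submatrix of $N_G$ on the four outer layers has $8tQ$ eigenvalues, all equal to $\pm1/\sqrt{10}$. By interlacing, at least $8tQ$ eigenvalues of $G$ have modulus at least $1/\sqrt{10}>\varepsilon$. So $N_H$ has rank at least $8tQ$, and $H$ has at least that many non-isolated nodes. At most $6tQ$ nodes lie outside a given copy of $V_0\cup V_1$, so (7) holds.

Finally, $\lambda_2(H)\le3/5+\varepsilon=:\operatorname{sech}\theta'$. The derivative of $\operatorname{arcsech}$ has modulus at most $25/12$ on $[3/5,4/5]$. Hence $\theta'/\theta\ge1-25\varepsilon/(12\log3)\ge1-2\varepsilon$, and (8) proves (b). $\square$

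Part (a) matches Theorem 8. Part (b) matches Theorem 9 up to the constant multiplying $\varepsilon$. The same graphs show that Theorem 5 is sharp.

**Corollary 11 (Optimality of $b^2$).** *Fix $\delta>0$ and $C\ge1$. There is an infinite sequence of connected graphs with $d\to\infty$ and $\mu_2(G)\le\delta$ such that, for all $0<b\le1-\delta$, every connected subgraph $H$ with at most $Cnd^{\,b}$ edges satisfies*
$$\mu_2(H)\le(1+\delta)\bigl(b+O_{\delta,C}(1/\log d)\bigr)^2\mu_2(G).$$
*In particular, the loss $\log^2d$ at linear size cannot be improved.*

*Proof.* Choose $\theta$ so small that $\theta^2/2<\delta$ and $\theta^2/2\le(1+\delta)(1-\operatorname{sech}\theta)$. Take the graphs of Theorem 10, with $\kappa\le1$, and set $\theta'=\theta\,(b+\log(2C/\kappa)/\log d)$. For large $d$ we have $\theta'\le\theta$, so part (a) forces $\mu_2(H)<1-\operatorname{sech}\theta'\le\theta'^2/2$. Now use $\mu_2(G)\ge1-\operatorname{sech}\theta$. $\square$

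## 7 Related Work

**Weighted and unweighted sparsification.** Spectral sparsifiers rely on reweighting (Spielman and Teng, 2011; Batson et al., 2012). Without weights, Anderson et al. (2014) obtain $L_H\succeq\Omega(m'/m)L_G$ with $m'\ge2n$ edges. This gives an eigenvalue loss of $O(d)$ at linear size, and taking traces shows that no comparison of that form can do better. Corollary 6 reduces the loss to $O(\log^2d)$ by comparing the graphs through the map $T$.

Bansal et al. (2019) and Lau and Zhou (2020) construct uniformly scaled sparsifiers with additive error $\varepsilon(D_G+dI)$, or with the maximum degree in its place. These preserve the random-walk spectrum of regular graphs, but give little control at nodes of degree far below $d$. Sparse expanders inside regular expanders were studied by Frieze and Molloy (1999) and Dinitz et al. (2015). Theorem 10 shows that such results fail for irregular expanders.

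**Spectral moments and average error.** Cai and Zafarani (2026) evaluate deletion by the root mean squared error of the spectrum. Jin et al. (2024) control average eigenvalue error with $O(n/\varepsilon^2)$ matrix entries, keeping the original normalization. Average error places no constraint on an individual eigenvalue such as $\lambda_2$.

**Tools.** Our filling process is an edge version of the divisible sandpile of Levine and Peres (2009). The power-law discount is inspired by the maximal-function weights of Coifman and Rochberg (1980). Hardy inequalities were used to estimate graph eigenvalues by Miller et al. (2018). Lemma 1 is the optimality condition for D-optimal design (Kiefer and Wolfowitz, 1960), with box constraints.

## 8 Conclusion

Reducing the average degree from $d$ to $O(d^{\,b})$ by edge deletion can be done while slowing no mode of the walk by more than $O(b^{-2})$, and this is optimal. Low-order moments can be preserved at linear size, whereas preserving every eigenvalue accurately can require a nearly quadratic number of edges.

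Two quantitative questions remain open: whether the exponent of Theorem 8 can be attained for all eigenvalues simultaneously, and which constant between $1/12$ and $2$ is correct in Theorem 9. Our results are existence theorems, and we have not optimized running times.

## A Additional Details for Backbone and Rounding

For $e=uv$, write $\chi_e=\mathbf 1_u-\mathbf 1_v$, so that $R_c(e)=\chi_e^\top L_c^+\chi_e$.

*Proof of Lemma 1.* Maximize $\log\det(L_a+\mathbf 1\mathbf 1^\top)-|a|/k$ over $a\in[0,1]^E$. The objective is $-\infty$ when the support is disconnected, so a maximizer is a weighting. The partial derivative in $a_e$ is $R_a(e)-1/k$. Hence $R_a(e)\le1/k$ when $a_e<1$, and $R_a(e)\ge1/k$ when $a_e>0$. It follows that
$$|a|\le k\sum_ea_eR_a(e)=k\operatorname{Tr}(L_a^+L_a)=k(n-1).\qquad\square$$

*Proof of Lemma 2.* First suppose that $c\ge a$. If $c_{uv}<1$, then $R_c(uv)\le R_a(uv)\le1/k$ by Rayleigh monotonicity. Also $R_c(uv)\ge(f(u)-f(v))^2/\mathcal E_c(f)$ for every nonconstant $f$. Taking $f=\mathbf 1_u$ and $f=\mathbf 1_v$ shows that $d_c(u),d_c(v)\ge k$.

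Let $\xi_e$ be independent Bernoulli variables with means $c_e$, and set
$$y_e=\bigl(D_c^{-1/2}\chi_e,\ (L_c^+)^{1/2}\chi_e\bigr).$$
If only the degree hypothesis is assumed, omit the second block. Every edge of nonzero variance has $|y_e|^2\le3/k$. The positive semidefinite matrix $\sum_ec_ey_ey_e^\top$ has diagonal blocks of norms at most $2$ and $1$, so its norm is at most $3$. Thus $\sigma^2\le9/k$.

By (2), some outcome $H$ has error at most $\eta$ in each diagonal block. It contains every edge with $c_e=1$. The first block gives
$$\bigl\|D_c^{-1/2}L_HD_c^{-1/2}-(I-N_c)\bigr\|\le\eta,$$
and its diagonal entries prove (a).

Let $\Gamma=(D_HD_c^{-1})^{1/2}$. The first matrix in the last display equals $\Gamma(I-N_H)\Gamma$. Since $\eta\le1/2$, it differs from $I-N_H$ in norm by at most $2\|\Gamma-I\|(\|\Gamma\|+1)\le3\eta$. This proves (b).

The second block gives $L_H\succeq(1-\eta)L_c$, so $H$ is connected. Together with $D_H\preceq(1+\eta)D_c$ and (1), this proves (c). $\square$

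## B Existence of a Cheap Edge

We prove Lemma 7 by summing the eigenvalue equation over level sets of $|f|$.

**Setting and notation.** Let $\kappa=\min_{e\notin S}\nu_e(f)$. We may assume that $\kappa>0$. Draw an edge $uv$ with probability $c_{uv}/|c|$, naming its endpoints so that $|f(u)|\ge|f(v)|$. Define
$$\nu=\nu_{uv}(f),\quad\beta=|f(u)|^2+|f(v)|^2,\quad\tau=\log\frac{|f(u)|}{|f(v)|},\quad J=\langle f(u),f(v)\rangle-\lambda|f(v)|^2.$$
Then $\mathbb E\beta=1$. An edge with $f(v)=0$ has $J=0$ and $\nu\ge0$, and we set $\tau J_+=0$ for it. All other edges satisfy
$$\nu\ge\beta(\lambda-\operatorname{sech}\tau),\qquad2J=\lambda\beta\tanh\tau-\nu,\qquad2J\le\beta\operatorname{sech}\tau.\tag{9}$$
Constants below depend only on $I$.

**A bound for one edge.** Choose $\tau_0>\max I$ such that $\tau\operatorname{sech}\tau\le\gamma$ for all $\tau\ge\tau_0$ and all $\vartheta\in I$. We claim that every edge with $\nu\ge0$ satisfies
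$$2\tau J_+\le\gamma\beta+C\nu\,\mathbf 1\{\tau\le\tau_0\}.\tag{10}$$
For $\tau\le\vartheta$, use the identity in (9). For $\tau>\tau_0$, use the last inequality in (9). In between, the mean value theorem gives $\lambda\tau\tanh\tau-\gamma\le C(\lambda-\operatorname{sech}\tau)$, and (10) follows from the first two relations in (9). Since $\nu\le2\beta$, we also have $\tau J_+=O(\beta)$ on these edges.

**Level sets.** For each node $v$, the eigenvalue equation gives $\sum_{u\sim v}c_{uv}(\lambda|f(v)|^2-\langle f(u),f(v)\rangle)=0$. Summing over the nodes with $|f|\le e^z$ yields
$$\mathbb E\bigl[\nu\,\mathbf 1\{|f(u)|\le e^z\}\bigr]=\mathbb E\bigl[J\,\mathbf 1\{|f(v)|\le e^z<|f(u)|\}\bigr].$$
An edge with $\nu<0$ lies in $S$, and has $\tau<\vartheta$ by (9). If it contributes to either side, then $\beta=O(e^{2z})$. Such edges therefore contribute $O(e^{2z-\ell})$ in total.

Define the nondecreasing function $\Phi(z)=\mathbb E[\nu_+\mathbf 1\{|f(u)|\le e^z\}]$. For $z\le z_2:=\ell/2-\sqrt\ell$, we obtain
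$$\Phi(z)\le\mathbb E\bigl[J_+\,\mathbf 1\{\nu\ge0,\ |f(v)|\le e^z<|f(u)|\}\bigr]+O\bigl(e^{-2\sqrt\ell}\bigr).\tag{11}$$

**Integration.** Each edge appears on the right of (11) for a range of $z$ of length at most $\tau$. Integrating over $[z_2-\sqrt\ell,z_2]$ and using $\tau J_+=O(\beta)$ gives
$$\Phi(z_2-\sqrt\ell)=O(\ell^{-1/2}).$$
Now put $z_0=\sqrt\ell$ and $z_1=z_2-\sqrt\ell-\tau_0$, and integrate (11) over $[z_0,z_1]$. A contributing edge with $\tau\le\tau_0$ has $|f(u)|\le e^{z_1+\tau_0}$. Hence (10) gives
$$2(z_1-z_0)\,\Phi(z_0)\le\gamma+C\,\Phi(z_1+\tau_0)+o(1)=\gamma+o(1).$$
By Markov's inequality, the random edge lies outside $S$ and has $|f(u)|\le e^{z_0}$ with probability at least $1-e^{-\ell}-e^{-2\sqrt\ell}$. Thus $\Phi(z_0)\ge(1-o(1))\kappa$. Since $2(z_1-z_0)=(1-o(1))\ell$, we conclude that $\kappa\le(\gamma+o(1))/\ell$. $\square$
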